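\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries The Inverse Problem for Memory Prediction Excess: A Characterization of the Prediction Error Curves of Ergodic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a stationary process, let $e_k$ be the least probability of error in guessing the next state from the last $k$ states. Jiang's finite-history Memory Prediction Excess is $e_0-e_k$, and it is known to be monotone in $k$. We determine which sequences $(e_k)$ occur. Without ergodicity, every nonincreasing sequence in $[0,1-1/q]$ occurs on $q$ states. With ergodicity there is exactly one further constraint: a nonincreasing sequence in $[0,1)$ is the error curve of an aperiodic ergodic process on at most countably many states if and only if its sum diverges. The process can always be taken weakly mixing.

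Finitely many states, at most $4\lceil 1/(1-e_0)\rceil$, suffice for exact realization whenever the sequence is bounded below by a power of $k$ or is not $O(1/k)$. For every remaining divergent sequence they suffice up to a factor $1+o(1)$. Curves with a positive limit are realized by factors of i.i.d.\ processes. The main tool is a way of joining periodic orbits that improves the optimal guess only at memory lengths chosen in advance. We also determine all possible sequences of minimal memory lengths.
\end{abstract}

\tableofcontents

\section{INTRODUCTION}

A predictor that remembers more of the past can guess the future at least as well. For a stationary process, this trade-off is recorded by the \emph{error curve} $e_0\ge e_1\ge\cdots$, where $e_k$ is the smallest probability of guessing the next state wrongly from the last $k$ states. Its monotonicity appears already in Shannon's study of printed English \cite{shannon}, and Feder, Merhav and Gutman \cite{fmg} studied its analogue for individual sequences. Jiang \cite{jiang} recently proposed the gain $e_0-e_k$ as a measure of the predictive value of memory, under the name finite-history Memory Prediction Excess (FH-MPE). That paper asks how the gain depends on $k$. It shows that the gain is monotone and bounded, and that it saturates at the order of a Markov chain. This leaves open whether the curve obeys any other law.

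Earlier work treats neighboring questions. In classification, Cover and Van Campenhout \cite{cvc,vc} showed that monotonicity is the only restriction on the Bayes errors of subsets of measurements. There the variable to be guessed may be designed freely. In a stationary process, each variable is guessed once and then serves as a measurement at every lag. Sharan, Kakade, Liang and Valiant \cite{sklv} bounded the loss caused by a short window in terms of mutual information, and Morvai and Weiss \cite{mw} studied the estimation of memory lengths. For entropy in place of error probability, D\k{e}bowski \cite{debowski} constructed ergodic processes with power-law growth of block mutual information.

Aperiodicity is known to impose lower bounds on other measures of complexity. The Morse--Hedlund theorem \cite{mh} does so for the number of words. The closest earlier work is Blume's integral test for the growth of block entropy \cite{blume}, extended by Falniowski \cite{falniowski} to other entropy functions. These results concern growth rates and do not prescribe error probabilities.

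We show that an aperiodic ergodic process must satisfy $\sum_k e_k=\infty$, and that this and monotonicity are the only laws. Necessity has a short proof, and the substance of the paper is the converse. Every value is prescribed, so the curve may have arbitrary plateaus and jumps. The usual way to make a mixture ergodic is to concatenate long pieces of its components. This makes the guess improve at uncontrolled memory lengths, which a plateau forbids. We instead hide each change of component from the optimal predictor until its window reaches a chosen length.

Section~\ref{sec:def} gives the definitions and the main theorem. Section~\ref{sec:basic} proves necessity and treats non-ergodic processes and curves with a positive limit. Section~\ref{sec:glue} contains the main construction, and Section~\ref{sec:zero} applies it to curves that tend to zero. Section~\ref{sec:cons} draws the consequences for the quantities of \cite{jiang}.

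\section{DEFINITION OF THE ERROR CURVE AND MAIN RESULT}\label{sec:def}

This section fixes the notation, relates the error curve to the FH-MPE, and states the characterization.

\subsection{Notation for Words and Measures}

Alphabets (state spaces) are finite or countable. A \emph{measure} is a finite Borel measure on $\A^{\Z}$ that is invariant under the shift $S$. We write $|\nu|$ for the mass of $\nu$, and $\nu(w)$ for the mass of the cylinder $[w]$ of a word $w$. We say that $\nu$ \emph{charges} $w$ if $\nu(w)>0$. The \emph{$k$-marginal} of $\nu$ is $(\nu(w))_{w\in\A^k}$. A stationary process is identified with its law. An ergodic process is \emph{aperiodic} if it is not carried by a periodic orbit.

On a finite alphabet, $\beta$ denotes the uniform i.i.d.\ law and $c=1-1/|\A|$. The point mass at the zero sequence $0^{\Z}$ is $\delta_0$.

\subsection{Formal Definition of the Error Curve}

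\begin{definition}[Error curve]
For a measure $\nu$ and $k\ge0$, the error at \emph{level} $k$ is
\[
e_k(\nu)=\sum_{w\in\A^k}\Bigl(\nu(w)-\max_{b\in\A}\nu(wb)\Bigr).
\]
We call $w$ a \emph{context}, and a maximizing letter $b$ a \emph{best guess} after $w$.
\end{definition}

For a stationary process, the static accuracy of \cite{jiang} is $1-e_0$, and the FH-MPE is $\Delta^{\mathrm{mem}}_{n,k}=e_0-e_k$ for $n\ge k$. Two identities follow directly from the definition. If the $(k+1)$-marginal of $\nu'$ is uniform, then
\begin{equation}\label{eq:neutral}
e_k(\nu+\nu')=e_k(\nu)+c|\nu'|.
\end{equation}
If $X$ and $X'$ are independent stationary processes, the pair process satisfies
\begin{equation}\label{eq:product}
1-e_k(X,X')=(1-e_k(X))(1-e_k(X')).
\end{equation}

\subsection{Statement of the Main Theorem}

Call a sequence $(\eps_k)$ \emph{tame} if $\sup_k k\eps_k=\infty$, or if $\eps_k\ge k^{-C}$ for some $C$ and all large $k$.

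\begin{theorem}[Characterization of error curves]\label{thm:main}
Let $q\ge2$ be an integer and let $1-1/q\ge\eps_0\ge\eps_1\ge\cdots\ge0$.
\begin{enumerate}
\item[(i)] Some stationary process with $q$ states has $e_k=\eps_k$ for all $k$.
\item[(ii)] Some aperiodic ergodic process has $e_k=\eps_k$ for all $k$ if and only if $\sum_k\eps_k=\infty$. In that case the process can be taken weakly mixing.
\item[(iii)] If the sum diverges and the sequence is tame, the weakly mixing process in (ii) can be taken to have at most $4q$ states. If $\lim\eps_k>0$, it can also be taken to be a factor of an i.i.d.\ process.
\item[(iv)] If the sum diverges and $\delta>0$, some weakly mixing process with at most $4q$ states has $\eps_k\le e_k\le(1+\delta)\eps_k$ for all $k$, and $e_k/\eps_k\to1$.
\end{enumerate}
\end{theorem}

From now on $(\eps_k)$ is as in the theorem, and we write
\[
a_k=1-\eps_k,\qquad d_k=\eps_{k-1}-\eps_k .
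\]

\begin{remark}[On the number of states]
Any realization needs at least $1/a_0$ states, so the bound in (iii) and (iv) is optimal up to a constant factor. One point is left open. A divergent sequence that is not tame is $O(1/k)$ and falls below every power of $k$ infinitely often. Our exact realization of such a sequence uses countably many states, and we do not know whether finitely many suffice.
\end{remark}

\subsection{Relation to Information-Theoretic Quantities}

For a binary process, let $h_k$ be the conditional entropy, in bits, of a symbol given the previous $k$ symbols. The inequalities of Hellman--Raviv \cite{hr} and Fano give $2e_k\le h_k\le h(e_k)$, where $h$ is the binary entropy function. Thus the necessity in (ii) is akin to Blume's test \cite{blume}. The two bounds differ by an unbounded factor as $e_k\to0$. Moreover, $h_k$ decreases whenever an extra symbol changes the conditional law, whereas $e_k$ decreases only when it forces a change of best guess. Prescribing entropies therefore does not prescribe the error curve.

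\section{BASIC PROPERTIES OF ERROR CURVES}\label{sec:basic}

We first prove the parts of Theorem~\ref{thm:main} that do not need the main construction.

\subsection{Summable Errors Force Periodicity}

\begin{proposition}[Necessity]\label{prop:nec}
An ergodic process with $\sum_k e_k<\infty$ is carried by a periodic orbit.
\end{proposition}

\begin{proof}
Let $g_k(w)$ be a best guess after $w\in\A^k$. The event $X_{k+1}\ne g_k(X_1^k)$ has probability $e_k$. By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. Only countably many one-sided sequences have this property, so the law of $X_1^\infty$ has an atom $x$.

By stationarity, every shift of $x$ has at least the mass of $x$. Hence $x$ has finitely many distinct shifts, and one of them, $x'$, is periodic, say with period $p$. The events $\{X_{1-jp}^\infty=x'\}$ decrease in $j$ and have the same positive probability. So a two-sided periodic orbit has positive probability, which equals one by ergodicity.
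\end{proof}

\subsection{Registers and Realization Without Ergodicity}

Our building blocks are nonsingular feedback shift registers \cite{golomb}. Let $\A$ be finite.

\begin{definition}[Register]
A \emph{register} of order $K\ge1$ is a map $g:\A^K\to\A$ such that $a\mapsto g(aw)$ is a bijection for every $w\in\A^{K-1}$. Let $\Omega_g$ be the set of sequences with $x_t=g(x_{t-K}^{t-1})$ for all $t$, and let $u_g$ be the uniform probability measure on $\Omega_g$.
\end{definition}

The map $F(x_1\cdots x_K)=x_2\cdots x_K\,g(x_1\cdots x_K)$ permutes $\A^K$. Hence $\Omega_g$ has $|\A|^K$ elements, the $K$-marginal of $u_g$ is uniform, and measures on $\Omega_g$ correspond to $F$-invariant weights on $\A^K$.

\begin{lemma}[Completion]\label{lem:complete}
If $K\ge1$ and $e_K(\mu)=0$, then $\mu$ is carried by $\Omega_g$ for some register $g$ of order $K$.
\end{lemma}

\begin{proof}
Let $V$ be the set of charged words of length $K$. Each $v\in V$ has exactly one charged extension $v\,g(v)$. The resulting successor map $V\to V$ is onto, because every charged word has a charged left extension. It is therefore injective. So for each $w$ the partial map $a\mapsto g(aw)$ is injective, and it extends to a bijection.
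\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $|\A|=q$. Starting from $u_0=\delta_0$, Lemma~\ref{lem:complete} gives measures $u_j=u_{g_j}$ with increasing supports, where $g_j$ has order $j$. With $\eps_\infty=\lim\eps_k$, put
\[
\nu=\Bigl(1-\frac{\eps_0}{c}\Bigr)u_0+\sum_{j\ge1}\frac{d_j}{c}\,u_j+\frac{\eps_\infty}{c}\,\beta .
\]
This is a probability measure. The terms with $j\le k$ are carried by the support of $u_k$, so their sum has zero error at level $k$. The other terms have uniform $(k+1)$-marginals and total mass $\eps_k/c$. By \eqref{eq:neutral}, $e_k(\nu)=\eps_k$.
\end{proof}

\begin{corollary}[Markov chains]\label{cor:markov}
If $K\ge1$ and $\eps_K>0$, some stationary Markov chain of order $K$, with $q$ states and positive transition probabilities, has $e_k=\eps_{\min(k,K)}$ for all $k$.
\end{corollary}

\begin{proof}
The $(K+1)$-marginal of $\nu$ is positive. Take the Markov chain with this marginal.
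\end{proof}

\subsection{Curves with a Positive Limit}

When $\eps_\infty>0$, a Markov chain realizes a long initial segment of the curve. Sparse copying at long distances realizes the rest.

\begin{proposition}[Positive limit]\label{prop:positive}
If $\eps_\infty>0$, some factor of an i.i.d.\ process has at most $4q$ states and $e_k=\eps_k$ for all $k$.
\end{proposition}

\begin{proof}
Choose $\alpha\in(1/2,1)$ with $\alpha^2>1-\eps_\infty$. Let $\pi$ be the law $(\alpha,1-\alpha)$ on $\{0,1\}$, and also its product law on words. For $j>K$ put $p_j=\alpha d_j/a_K$ and $p_j'=2p_j/(1-\alpha)$, where $K$ is so large that $\sum_{j>K}(p_j'+\alpha^j)\le1/3$.

\paragraph{Step 1: A fix-free family of words.}
We choose $W_j\subset\{0,1\}^j$, for $j>K$, with $p_j'\le\pi(W_j)\le p_j'+\alpha^j$, so that no chosen word is a prefix or a suffix of another. The greedy argument for fix-free codes \cite{abk} applies. Earlier choices exclude probability at most $2/3$, while $p_j'\le1/3$ and each word has probability at most $\alpha^j$.

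\paragraph{Step 2: The copying process.}
The continuous function
\[
\phi(\theta)=\sum_{a}\pi(a)\max_b\bigl(\theta\mathbf 1_{\{b=a\}}+(1-\theta)\pi(b)\bigr)-\alpha
\]
has $\phi(0)=0$ and $\phi(1)=1-\alpha$. Choose $\theta^*<1$ with $\phi(\theta^*)=(1-\alpha)/2$, and then $\theta_j\in[0,\theta^*]$ with $\pi(W_j)\phi(\theta_j)=p_j$.

Let $(\xi_t)$ be i.i.d.\ with law $\pi$. Call $t-j$ the parent of $t$ if $\xi_{t-j}^{t-1}\in W_j$. By Step 1, each time has at most one parent and at most one child, so $\Z$ splits into disjoint paths. If $t$ has parent $t-j$, let $\zeta_t=\zeta_{t-j}$ with probability $\theta_j$. In all other cases draw $\zeta_t$ afresh from $\pi$. Since $\theta^*<1$, tracing copies backward ends almost surely. So $(\xi,\zeta)$ is a factor of an i.i.d.\ process.

\paragraph{Step 3: Computation of the curve.}
Given $\xi$, the paths carry independent Markov chains with marginal $\pi$. Condition also on $\zeta_{-k}^{-1}$. If $0$ has parent $-j$ with $j\le k$, then $\zeta_0$ has law $\theta_j\delta_{\zeta_{-j}}+(1-\theta_j)\pi$. Otherwise the path through $0$ misses $[-k,-1]$, and $\zeta_0$ has law $\pi$. This conditional law depends only on $(\xi,\zeta)_{-k}^{-1}$. Also, $\xi_0$ is independent of this window and $\zeta_0$ together. Hence
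\[
1-e_k(\xi,\zeta)=\alpha\Bigl(\alpha+\sum_{K<j\le k}p_j\Bigr)=\alpha^2\,\frac{a_{\max(k,K)}}{a_K}.
\]
Corollary~\ref{cor:markov} gives an independent Markov chain $X'$ with $1-e_k(X')=a_{\min(k,K)}/\alpha^2$, since these numbers lie in $[1/q,1)$. It is mixing, and hence a factor of an i.i.d.\ process \cite{fo}. By \eqref{eq:product}, the process $(X',\xi,\zeta)$ has the required curve.
\end{proof}

Factors of i.i.d.\ processes are mixing, so this proves Theorem~\ref{thm:main} when $\eps_\infty>0$.

\section{GLUING PERIODIC ORBITS AT PRESCRIBED MEMORY LENGTHS}\label{sec:glue}

In this section and the next we assume $\eps_k\to0$ and $\sum_k\eps_k=\infty$. Then, for every $K$,
\begin{equation}\label{eq:capacity}
\sum_{n\ge1}n\,d_{K+n}=\sum_{k\ge K}\eps_k=\infty .
\end{equation}
We replace most of a mixture of periodic orbits by long orbits that visit its components in turn. A family of such orbits with period $n$ and mass $\alpha$ causes errors at a rate of order $\alpha/n$. The drop $d_{K+n}$ can therefore pay for a mass of order $nd_{K+n}$, and \eqref{eq:capacity} says that the drops can pay for the whole mass.

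\subsection{Statement and Choice of Periods}

For a word $w$ write $E_t(w)=[w]\cap S^{-t}[w]$.

\begin{proposition}[Gluing]\label{prop:glue}
Let $\A$ be a finite abelian group with $|\A|\ge2$. Let $g$ be a register of order $K$ with $g(0^K)=0$, let $\mu$ be a probability measure with support $\Omega_g$, and let $0<\eta<1/2$. There is a finitely supported measure $\gamma$ with the following properties.
\begin{enumerate}
\item[(a)] It has the same $K$-marginal as a measure $\bar\gamma$ on $\Omega_g$ with $(1-2\eta)\mu\le\bar\gamma\le(1-\eta/2)\mu$.
\item[(b)] For some $P\ge K$ and every word $w$ of length at most $K$,
\[
\frac1P\sum_{t=0}^{P-1}\bigl|\gamma(E_t(w))-\mu(w)^2\bigr|\le3\eta .
\]
\item[(c)] There are numbers $(r_k)_{k\ge K}$, eventually zero, with $0\le r_{k-1}-r_k\le\eta d_k$ for $k>K$, such that
\[
e_k(\gamma+\mu')\le r_k
\]
for all $k\ge K$ and all measures $\mu'$ on $\Omega_g$. Equality holds if $(\eps_k)$ is tame.
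\end{enumerate}
\end{proposition}

Tameness is used only through the following lemma.

\begin{lemma}[Choice of periods]\label{lem:periods}
Suppose $(\eps_k)$ is tame. There is an integer $D\ge3$ such that, for all $K,B,T\ge1$, there are integers $T\le T_1\le n_1<\dots<T_p\le n_p$ with
\begin{gather*}
n_j\le T_j^D\ \text{ and }\ d_{K+n_j}\ge n_j^{-D}\quad(j\le p),\qquad
n_j^3\le T_{j+1}\ \text{ and }\ n_{j+1}\le n_j^D\quad(j<p),\\
\sum_{j=1}^p\sum_{n=T_j}^{n_j}n\,d_{K+n}\ge B .
\end{gather*}
\end{lemma}

\begin{proof}
Suppose first that $\sup k\eps_k=\infty$. The numbers $2^i\sum_{2^i\le n<2^{i+1}}d_{K+n}$ are unbounded, since otherwise $\eps_{K+2^i}=O(2^{-i})$. Choose a large $T_1=2^i$ for which this number exceeds $B+1$. The terms with $d_{K+n}<n^{-3}$ contribute at most $1$ to it. So we may take $p=1$ and $D=3$, with $n_1$ the largest $n<2T_1$ such that $d_{K+n}\ge n^{-3}$.

Otherwise $k^{-C}\le\eps_k=O(1/k)$ for large $k$. Fix an integer $E\ge\max(3,C+1)$. For large integers $t$,
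\[
\sum_{t\le n<t^E}d_{K+n}\ge(2t)^{-C}-O(t^{-E})\ge t^{-E},
\]
so some $n\in[t,t^E)$ has $d_{K+n}\ge n^{-2E}$. Put $t_i=t_0^{E^i}$ with $t_0$ large. For some $r\in\{0,1,2\}$, the series \eqref{eq:capacity} diverges on the union of the intervals $[t_{r+3j},t_{r+3j+1})$. Let $T_j=t_{r+3j}$, and choose $n_j\in[T_j^E,T_j^{E^2})$ with $d_{K+n_j}\ge n_j^{-2E}$. All conditions hold with $D=E^4$ and $p$ large.
\end{proof}

\subsection{Faults and Tours}

We describe a sequence $x$ by its departures from the register. Its \emph{position} at time $t$ is the word $x_{t-K}^{t-1}$. Its \emph{fault sequence} is
\[
z_t=x_t-g(x_{t-K}^{t-1}),
\]
and a \emph{fault} is a time with $z_t\ne0$. We call $x$ a \emph{lift} of $z$. Each value of $z_t$ induces a permutation of the positions. Hence $z$ has exactly one lift through any given position at any given time. Let $\Lambda(z)$ be the sum of the point masses at its $|\A|^K$ lifts. In the same way, a context of length $K+m$ is identified with a pair $(v,u)$, where $v$ is its initial position and $u\in\A^m$ is its word of fault values.

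A \emph{scheme} of period $n$ consists of disjoint sets $A_1,\dots,A_N\subset\{0,\dots,n-1\}$, called \emph{sites}, and nonzero letters $b_1,\dots,b_N$. A \emph{selection} $\iota$ picks at most one time from each site, and $|\iota|$ is the number of times picked. Let $z^\iota$ be the $n$-periodic sequence that equals $b_\ell$ at the time picked from $A_\ell$, and zero elsewhere in the period.

\begin{lemma}[Tours]\label{lem:tours}
Let $J\ge4$. There are $N\ge J$ and $T_0$ such that to each $n\ge T_0$ and each $Y=(y^1,\dots,y^J)\in\Omega_g^J$ one can assign a scheme of period $n$, with $N$ sites of size $R_n=\lceil n^{1/20}\rceil$, so that the following hold.
\begin{enumerate}
\item[(a)] Different sites are at distance at least $n^{19/20}$ modulo $n$.
\item[(b)] If $|\iota|=N$, then $z^\iota$ has an $n$-periodic lift $x^\iota$, called a \emph{tour}. Its numbers of visits to the positions in one period form an $F$-invariant weight. It agrees with $y^j$ on $[(j-1)n/J,jn/J)$, except within $O(n^{19/20})$ of the endpoints.
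\item[(c)] If $n<n'$, no word of length $n$ with four or more faults occurs both in a sequence $z^\iota$ from a scheme of period $n$ and in one from a scheme of period $n'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ be the order of the permutation $F$, and put $h=n^{19/20}$.

\paragraph{Step 1: A circuit with pauses.}
The de Bruijn graph on $\A^K$ is connected and regular. An Eulerian circuit $v_0=0^K,v_1,\dots,v_Q=0^K$ therefore visits all positions equally often. Let $N_0$ be the number of its steps with $v_i\ne Fv_{i-1}$. Since $F$ fixes $0^K$, we have $N_0\ge1$. Put $N=JN_0$.

Choose $i_j\in\{1,\dots,Q\}$ such that $v_{i_j}$ is the position of $y^j$ at time $0$. For $1\le j\le J$ and $1\le i\le Q$, call a time $t$ \emph{admissible} for $(j,i)$ if $t+1\equiv i-i_j\pmod M$ and $t$ is within $h$ of
\[
\frac{(j-1)n}{J}+3ih\quad(i\le i_j),\qquad\qquad \frac{jn}{J}-3(Q+1-i)h\quad(i>i_j).
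\]
For large $n$, any admissible times $t_{j,i}$ are in lexicographic order and at least $h$ apart modulo $n$.

Start at position $0^K$ at time $0$. Follow $F$ at all times except the $t_{j,i}$, and at time $t_{j,i}$ step from $v_{i-1}$ to $v_i$. This is consistent: within a round $j$ each pause has length divisible by $M$, and between rounds the walk rests at the fixed point $0^K$. The walk closes at time $n$ and has $N$ faults. The steps visit all positions equally often, and the pauses run through whole cycles of $F$, so the visit counts are $F$-invariant. At time $t_{j,i_j}+1\equiv0\pmod M$ the walk has the same position as $y^j$. It then follows $y^j$ until its next step.

Fix admissible times for the steps that are not faults. For each of the other $N$ steps, let the site consist of $R_n$ consecutive admissible times. This gives (a) and (b).

\paragraph{Step 2: Random placement of the sites.}
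For large $n$, each site has at least $h/M$ possible placements. Choose all placements independently and uniformly. Suppose (c) fails for two schemes of periods $n<n'$. Then four faults lie in a window of length $n$, and in each scheme they come from four different sites.

Up to translation, the first scheme has $O(R_n^4)$ such quadruples. In the second, a quadruple is named in $O(R_{n'}^4)$ ways by giving, for each point, its site, its rank in the site, and one of two consecutive periods. Three differences must match, which has probability $O(n'^{-57/20})$. The total probability of failure is at most
\[
\sum_{n'\ge T_0}O\bigl(n'\cdot n'^{8/20}\cdot n'^{-57/20}\bigr),
\]
which is less than one for large $T_0$.
\end{proof}

\subsection{Proof of the Gluing Proposition}

Tours alone give the inequality in Proposition~\ref{prop:glue}(c). For equality, no fault may be predictable before the window covers a full period. We arrange this by adding sequences with fewer faults, of negligible total mass.

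\begin{proof}[Proof of Proposition~\ref{prop:glue}]
In the tame case take $D$ from Lemma~\ref{lem:periods}, and otherwise put $D=3$. Let $s=D(D+3)$, and fix an integer
\[
J\ge\max\{1/\eta,\ s+1+20D(s+D+1)\}.
\]
Take $N$ and the schemes from Lemma~\ref{lem:tours}, and put $B=4N/\eta$. Finally let $T$ be large. Implied constants do not depend on $T$.

\paragraph{Step 1: Definition of $\gamma$.}
For the scheme of $(n,Y)$ put
\[
G_{n,Y}=\frac1{nR_n^N}\sum_{|\iota|=N}\sum_{t=0}^{n-1}\delta_{S^tx^\iota},\qquad
H_{n,Y}=\frac1{nR_n^N}\sum_{s<|\iota|<N}\sum_{t=0}^{n-1}\Lambda(S^tz^\iota).
\]
Let $G_n$ and $H_n$ be their averages over independent $y^1,\dots,y^J$ with law $\mu$. Then $|G_n|=1$ and $|H_n|=O(1/R_n)$.

In the tame case, apply Lemma~\ref{lem:periods} and put $I=\bigcup_j[T_j,n_j]$. Let $\mathcal S_j$ be the set of $n_j$-periodic fault sequences such that
\begin{itemize}
\item any two faults are more than $\sqrt{T_j}$ apart;
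\item there are at most $s$ faults per period, and at least two if $j<p$.
\end{itemize}
Put $\sigma_j=n_j^{-s-D-1}$ and $\Sigma_j=\sigma_j\sum_{z\in\mathcal S_j}\Lambda(z)$, so that $|\Sigma_j|=O(n_j^{-D-1})$. Define
\begin{equation}\label{eq:gamma}
\gamma=\sum_{n\in I}\alpha_n(G_n+H_n)+\sum_{j=1}^p\Sigma_j,\qquad
\alpha_n=(1-\eta)\frac{n\,d_{K+n}}{\sum_{n'\in I}n'\,d_{K+n'}} .
\end{equation}
We call $\alpha_n(G_n+H_n)$ a \emph{tour piece} of period $n$, and $\Sigma_j$ a \emph{padding piece} of period $n_j$. \emph{Group $j$} consists of the pieces with period in $[T_j,n_j]$.

If the sequence is not tame, use \eqref{eq:capacity} to choose $I=[T,T']$ with $\sum_{n\in I}nd_{K+n}\ge B$. Define $\gamma$ by \eqref{eq:gamma}, omitting every $H_n$ and $\Sigma_j$.

\paragraph{Step 2: Proof of (a) and (b).}
The $K$-marginals of $H_n$ and $\Sigma_j$ are uniform. By Lemma~\ref{lem:tours}(b), that of $G_n$ is $F$-invariant and tends to that of $\mu$. So $\bar\gamma$ exists and tends to $(1-\eta)\mu$ as $T\to\infty$. This gives (a).

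The number $G_n(E_t(w))$ is the average, over $0\le i<n$, of the probability that a random tour reads $w$ at both $i$ and $i+t$. For all but a fraction $1/J+o(1)$ of the pairs $(i,t)$ modulo $n$, the two windows are copied from two different $y^j$. The probability is then exactly $\mu(w)^2$. Therefore
\begin{equation}\label{eq:cov}
\frac1n\sum_{t=0}^{n-1}\bigl|G_n(E_t(w))-\mu(w)^2\bigr|\le\eta+o(1).
\end{equation}
The $\alpha_n$ sum to $1-\eta$, and the rest of $\gamma$ has mass $o(1)$. So (b) holds with $P\ge K$ a common multiple of the periods.

\paragraph{Step 3: The numbers $r_k$.}
Let $f_n$ be the mass that the pieces of period $n$ give to $\{z_0\ne0\}$. The tour piece contributes at most $2N\alpha_n/n\le\eta d_{K+n}/2$. If $n=n_j$, the padding piece contributes at most $|\Sigma_j|\le\eta d_{K+n}/2$. Hence
\[
r_{K+m}=\sum_{n>m}f_n
\]
is eventually zero and satisfies $0\le r_{k-1}-r_k\le\eta d_k$. We now fix a level $K+m$. A piece is \emph{resolved} if its period is at most $m$.

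\paragraph{Step 4: Separation of resolved pieces.}
We claim that a context $(v,u)$ cannot be charged by two pieces of periods $n<n'$ with $n\le m$. Consider the last $n$ letters of $u$.
\begin{itemize}
\item If both pieces are tour pieces, these letters contain at least four faults. This contradicts Lemma~\ref{lem:tours}(c).
\item If the first is a tour piece and the second is the padding piece of the same group, these letters contain both more than $s$ faults and at most $s$ faults.
\item If the first is in group $j$ and the second is in a later group, then $j<p$. So these letters contain two faults at distance less than $n_j$. In later groups, faults are more than $\sqrt{T_{j+1}}>n_j$ apart.
\end{itemize}
These cases are exhaustive, which proves the claim.

On contexts charged by a resolved piece of period $n$, guess $z_0=z_{-n}$. On all other contexts, guess $z_0=0$. By the claim, this rule is well defined. It never errs on the resolved pieces or on $\mu'$, and on the other pieces it errs exactly at the faults. Its error is therefore $r_{K+m}$, which proves the inequality in (c).

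\paragraph{Step 5: Optimality in the tame case.}
The rule makes no error on contexts charged by a resolved piece. Fix any other context $(v,u)$ and a letter $b\ne0$. Since $\mu'$ has no faults, it suffices to show
\begin{equation}\label{eq:opt}
\gamma(v,ub)\le\gamma(v,u0).
\end{equation}
Call the individual point masses in the sums of Step 1 \emph{atoms}. Take an atom of period $n>m$ that reads $(v,ub)$ on $[-K-m,0]$. Delete its faults at the multiples of $n$, and take the lift with position $v$ at time $-m$. Since $n>m$, the result reads $(v,u0)$.

In $G_{n,Y}+H_{n,Y}$, this operation sends atoms with $|\iota|\ge s+2$ to atoms of the same weight. It is injective, because the shift $t$ identifies the deleted time. In $\Sigma_j$ it is also injective, and it stays in $\Sigma_j$ unless $j<p$ and the atom has exactly two faults per period. No atom of $\Sigma_j$ with exactly $s$ faults per period is an image. Call such an atom \emph{spare} if it reads $(v,u0)$. We use spare atoms to pay for the two kinds of unmatched atoms.

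\emph{Tour atoms with $|\iota|=s+1$.} For each such $\iota$, at most $s+1$ shifts put a fault at time $0$, and $v$ determines the lift. Since $\sum\alpha_n\le1$, the unmatched tour atoms of group $j$ have total weight at most
\[
\max_{n\ge T_j}\frac{(s+1)(NR_n)^{s+1}}{nR_n^N}\le T_j^{-D(s+D+1)}\le\sigma_j .
\]
Suppose one such atom exists. After deletion, a period of its fault sequence has the form $u0u'$ and contains exactly $s$ faults. Appending $n_j-n$ zeros and repeating periodically gives an element of $\mathcal S_j$. So $\Sigma_j$ has a spare atom. This one atom pays for all unmatched tour atoms of group $j$.

\emph{Atoms of $\Sigma_j$ with two faults, for $j<p$.} At most $|\A|n_j$ of these read $(v,ub)$. If one does, then $m<n_j$ and $u$ has at most one fault. To extend $u0$ to an element of $\mathcal S_{j+1}$ with $s$ faults, we place at least $s-1$ further faults. Each has $(1-o(1))n_{j+1}$ available places. Hence $\Sigma_{j+1}$ has at least $n_{j+1}^{s-2}+1$ spare atoms. Set one aside for the tour atoms of group $j+1$. The others have total weight at least
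\[
n_{j+1}^{s-2}\sigma_{j+1}=n_{j+1}^{-D-3}\ge n_j^{-D(D+3)}=n_j^{-s}\ge|\A|\,n_j\sigma_j .
\]
They pay for the unmatched atoms of $\Sigma_j$. This proves \eqref{eq:opt}, and with it the equality in (c).
\end{proof}

\section{REALIZATION OF CURVES THAT TEND TO ZERO}\label{sec:zero}

Gluing produces only part of each prescribed drop. We therefore build two independent processes. While one is being glued, the other supplies the remaining part, and they exchange roles infinitely often.

\subsection{Finite State Spaces}\label{sub:finite}

A \emph{track} is a probability measure $\mu+(\lambda/c)\beta$ on a finite alphabet, where $\lambda>0$ and $\mu$ is finitely supported with an atom at $0^{\Z}$. We call $\lambda$ its \emph{reserve}. By \eqref{eq:neutral}, its error at level $k$ is $e_k(\mu)+\lambda$. It is \emph{free at level $K$} if $e_K(\mu)=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and (iv)]
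Put $\eta_i=2^{-i}\min(\delta,1/2)$ for $i\ge1$, taking $\delta=1$ in (iii). We use tracks on $\Z_q$ and $\Z_2$.

\paragraph{Step 1: Two operations.}
Suppose a track is free at level $K\ge1$, and take $g$ from Lemma~\ref{lem:complete}. The atom at $0^{\Z}$ forces $g(0^K)=0$.

\emph{Spending.} For $0<\lambda'\le\lambda$, replace $\mu$ by $\mu+((\lambda-\lambda')/c)u_g$ and $\lambda$ by $\lambda'$. The new track is free at level $K$, and its error there is $\lambda'$.

\emph{Gluing.} Apply Proposition~\ref{prop:glue} to $\hat\mu=\mu+(\lambda/c)u_g$. For $0<\lambda'<\eta\lambda/2$, replace the track by
\[
\gamma+\Bigl(\hat\mu-\bar\gamma-\frac{\lambda'}{c}u_g\Bigr)+\frac{\lambda'}{c}\beta .
\]
The measure in parentheses is positive on $\Omega_g$, so this is a track with reserve $\lambda'$. Its error at level $k\ge K$ is $\lambda'+r_k'$, where $0\le r_k'\le r_k$. In the tame case $r_k'=r_k$.

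Both operations preserve the $K$-marginal, and hence all errors at levels below $K$.

\paragraph{Step 2: The schedule.}
Stage $i$ covers the levels $K_i\le k<K_{i+1}$, where $K_0=0$. During this stage one track is \emph{passive}. Its reserve $\lambda_i$ differs from every $\eps_k$, and $K_{i+1}$ is the least $k$ with $\eps_k<\lambda_i$. With the numbers $r_k$ of this track, put
\[
y_k=\begin{cases}\lambda_i+r_k&\text{in the tame case},\\ \lambda_i&\text{otherwise},\end{cases}
\qquad\qquad b_k=\frac{a_k}{1-y_k}.
\]
The other track is \emph{active}. At each level $k\ge1$ of the stage, it spends its reserve down to $1-b_k$.

For stage $0$, choose $0<\lambda_0<\min(\eps_0,1/2)$ and put $r_k=r_k'=0$. Both tracks start as mixtures of $\delta_0$ and $\beta$. The binary track is passive with reserve $\lambda_0$. The other has reserve $1-b_0\in(0,\eps_0)$.

At level $K_i$, for $i\ge1$, the previously active track is glued with $\eta=\eta_i$ and becomes passive. Choose $K'\ge K_i+P$ with $r_{K'}=0$, and take its new reserve $\lambda_i$ smaller than $\eps_{K'}$. Then $K_{i+1}>K'$, so this track is free again when it next becomes active.

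\paragraph{Step 3: The schedule is feasible.}
We must check that the reserve of the active track stays positive and never increases. For $K_i\le k\le K'$, Proposition~\ref{prop:glue}(c) gives
\begin{equation}\label{eq:rk}
r_k\le\eta_i(\eps_k-\eps_{K'}).
\end{equation}
Hence $y_k<\eps_k$ at these levels. At the other levels of the stage, and throughout stage $0$, we have $y_k=\lambda_i<\eps_k$. So $b_k<1$.

At the start of stage $i\ge1$ we have $b_{K_i}\ge a_{K_i}>1-\lambda_{i-1}$. Within a stage, $y_{k-1}-y_k\le d_k$ and $1-y_{k-1}>a_{k-1}$, so
\[
\frac{b_k}{b_{k-1}}=\frac{1+d_k/a_{k-1}}{1+(y_{k-1}-y_k)/(1-y_{k-1})}\ge1 .
\]

\paragraph{Step 4: The limit and its curve.}
Each marginal of each track is eventually constant, so the tracks converge to stationary laws. By \eqref{eq:product}, their product has accuracy $b_k(1-\lambda_i-r_k')$ at a level $k$ of stage $i$. In the tame case this equals $a_k$. Otherwise it equals $a_k-b_kr_k'$. The error is then $\eps_k$ in stage $0$, and by \eqref{eq:rk} it lies in $[\eps_k,(1+\eta_i)\eps_k]$ in stage $i\ge1$.

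\paragraph{Step 5: Weak mixing.}
Let $\nu$ be the limit of one track, and fix a word $w$. Consider a gluing of this track at a level $K_i$ at least the length of $w$. Then $\nu(w)=\hat\mu(w)$, and later operations preserve the $(K_i+P)$-marginal. The glued track is $\gamma$ plus a measure of mass at most $2\eta_i$. By Proposition~\ref{prop:glue}(b),
\begin{equation}\label{eq:wm}
\frac1P\sum_{t=0}^{P-1}\bigl|\nu(E_t(w))-\nu(w)^2\bigr|\le5\eta_i .
\end{equation}
Here $P\to\infty$ and $\eta_i\to0$ as $i\to\infty$.

By Wiener's lemma, the Ces\`aro means of the squared covariances of $\mathbf 1_{[w]}$ converge to the sum of the squared atoms of the spectral measure of $\mathbf 1_{[w]}-\nu(w)$. By \eqref{eq:wm} this sum is zero. These functions and their shifts span a dense subspace of the mean-zero functions in $L^2(\nu)$. So $\nu$ has continuous spectrum on that space, that is, it is weakly mixing. A product of weakly mixing systems is weakly mixing; see \cite{petersen} for these standard facts. The product of the two tracks has $2q$ states, which completes the proof.
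\end{proof}

\subsection{Exact Realization Without Tameness}

Tameness was needed because pieces of different periods shared contexts. If new letters may be introduced, each period can have its own.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Necessity is Proposition~\ref{prop:nec}. A periodic orbit has $e_k=0$ for large $k$, so a weakly mixing realization of a divergent sequence is aperiodic. To construct one, we use the schedule above with $y_k=\lambda_i+r_k$ and a new gluing operation that enlarges the alphabet.

We maintain the additional property that $0$ is a best guess after every word $0^k$. It holds initially and is preserved by spending. It ensures that adding a positive multiple of $\delta_0$ changes no error. Let $\mu+(\lambda/c)\beta$ be a track on $\A$ that is free at level $K$, with $g$ and $\hat\mu$ as before. Regard $\A$ as a cyclic group with identity $0$.

\paragraph{Step 1: Marked tours.}
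Let $\tilde\A=\A\times\Z_2$. Identify $\A$ with $\A\times\{0\}$, and call the other letters \emph{marked}. Let $\tilde g$ be the register of order $K$ that applies $g$ to the first coordinates and repeats the oldest second coordinate. Let $\tilde F$ be its permutation.

Consider the graph on $\tilde\A^K$ whose edges are the steps of $\tilde F$ and the steps whose fault value has second coordinate $1$. All in-degrees and out-degrees are equal, so the component of $0^K$ has an Eulerian circuit. This component is $\tilde F$-invariant. It contains every unmarked position, since $2K$ steps of the second kind lead from $0^K$ to any of them.

The proof of Lemma~\ref{lem:tours}(a),(b) applies to this circuit and to $Y\in\Omega_g^J$. It needs only that the circuit passes through $0^K$ and the positions of the $y^j$, and has invariant visit counts. Take $J\ge\max(4,1/\eta)$. Define $G_n$ from $\hat\mu$ as before, and define $H_n$ using \emph{all} selections with $0\le|\iota|<N$. We still have $|H_n|=O(1/R_n)$, and \eqref{eq:cov} holds with $\hat\mu$ in place of $\mu$.

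Let $\bar\gamma_n$ be the measure on $\Omega_{\tilde g}$ with the $K$-marginal of $G_n+H_n$. Since $\bar\gamma_n\to\hat\mu$, there are positive $\tau_n\to0$ with $\bar\gamma_n\le\hat\mu+\tau_nu_{\tilde g}$. Put
\[
\gamma_n=G_n+H_n+(\hat\mu+\tau_nu_{\tilde g}-\bar\gamma_n).
\]

\paragraph{Step 2: The new track.}
Choose $I=[T,T']$ with $\sum_{n\in I}nd_{K+n}\ge4N/\eta$, and define $\alpha_n$ by \eqref{eq:gamma}. Rename the marked letters so that different $\gamma_n$ use disjoint copies of them. Let $\A'$ be the resulting finite alphabet, with uniform law $\beta'$. Put
\[
c'=1-\frac1{|\A'|},\quad \tilde c=1-\frac1{|\tilde\A|},\quad
\tau=\sum_{n\in I}\alpha_n\tau_n,\quad
\kappa=\frac{\tilde c\,\tau+\lambda'}{c},\quad
\kappa'=\kappa-\tau-\frac{\lambda'}{c'} .
\]
Since $\tilde c,c'\ge c$, we have $\kappa'\ge0$. For large $T$ and all small $\lambda'>0$ we have $\kappa<\eta\lambda/c$. Then
\[
\nu'=\sum_{n\in I}\alpha_n\gamma_n+(\eta\hat\mu-\kappa u_g)+\kappa'\delta_0+\frac{\lambda'}{c'}\beta'
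\]
is a track on $\A'$ with reserve $\lambda'$.

\paragraph{Step 3: Its errors.}
Let $\beta_n$ be the uniform i.i.d.\ law on the alphabet of $\gamma_n$. The $K$-marginal of $\nu'$ is that of
\[
\mu+\kappa'\delta_0+\Bigl(\frac\lambda c-\kappa\Bigr)\beta+\sum_{n\in I}\alpha_n\tau_n\beta_n+\frac{\lambda'}{c'}\beta' .
\]
Every letter of $\A$ is a best guess for each uniform summand. So the error at a level $k<K$ is $e_k(\mu)+\lambda-c\kappa+\tilde c\,\tau+\lambda'=e_k(\mu)+\lambda$, as it was before.

Now consider a level $K+m$. If $n\le m$, the rule $z_0=z_{-n}$ never errs on $\gamma_n$. If $n>m$, the guess $z_0=0$ is optimal for $\gamma_n$, because the deletion map in Step 5 of the proof of Proposition~\ref{prop:glue} now leaves no atom unmatched. Apart from $\beta'$, a context with a marked letter is charged by at most one $\gamma_n$. A charged context without marked letters contains no fault, since every fault changes the second coordinate. On such a context all the rules make the same guess.

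The error of $\nu'$ at level $K+m$ is therefore exactly $\lambda'+r_{K+m}$, with $r_{K+m}=\sum_{n>m}f_n$ as before and $f_n\le2N\alpha_n/n\le\eta d_{K+n}$. At every level $k$, the letter $0$ remains a best guess after $0^k$.

\paragraph{Step 4: The limit.}
The schedule is feasible as in Subsection~\ref{sub:finite}. The gluing in stage $i$ changes the $K_i$-marginal by at most $2\kappa\le2\eta_i$ in $\ell^1$. Hence all marginals converge in $\ell^1$, and they define stationary laws on countable alphabets. Each $e_k$ is continuous for this convergence, so the product of the two limits has $e_k=\eps_k$ for all $k$.

Finally, $\nu'$ is $\sum\alpha_nG_n$ plus a measure of mass $\eta_i$. The changes of marginals from stage $i$ onward sum to $O(\eta_i)$. So \eqref{eq:cov} gives \eqref{eq:wm}, with $O(\eta_i)$ on the right, for each fixed word and all large stages at which its track is glued. Weak mixing follows as before.
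\end{proof}

\section{CONSEQUENCES FOR THE MPE AND THE MINIMAL MEMORY LENGTH}\label{sec:cons}

We now translate the theorem into the quantities of \cite{jiang}.

\subsection{Possible Values of the FH-MPE}

\begin{corollary}[Converse to the monotonicity chain]
Let $0<U<1$ and $0=\Delta_0\le\Delta_1\le\dots\le1-U$. Some aperiodic ergodic process has static accuracy $U$ and $\Delta^{\mathrm{mem}}_{n,k}=\Delta_k$ for all $k\le n$ if and only if
\[
\sum_{k\ge0}(1-U-\Delta_k)=\infty .
\]
If $\sup_k\Delta_k<1-U$, the process can be taken to be a finite-state factor of an i.i.d.\ process.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\eps_k=1-U-\Delta_k$, with $q=\lceil1/U\rceil$.
\end{proof}

\begin{remark}[Speed of approach to perfect prediction]
The normalized excess of \cite{jiang} satisfies $1-\Delta_n^{\mathrm{eff}}=e_n/e_0$. For $\theta>0$, it follows that some ergodic finite-state process has $\Delta_n^{\mathrm{eff}}=1-(n+1)^{-\theta}$ for all $n$ exactly when $\theta\le1$. Without ergodicity, every $\theta>0$ occurs.
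\end{remark}

\subsection{Possible Minimal Memory Lengths}

For a stationary process, the minimal memory length $L_n$ of \cite{jiang} is the least $k$ with $e_k=e_n$.

\begin{corollary}[Characterization of minimal memory lengths]
A sequence $(L_n)_{n\ge0}$ is the sequence of minimal memory lengths of a stationary process if and only if $L_0=0$ and $L_n\in\{L_{n-1},n\}$ for all $n\ge1$. Every such sequence is realized by a factor of an i.i.d.\ process with at most eight states.
\end{corollary}

\begin{proof}
By monotonicity, $L_n=n$ if $e_n<e_{n-1}$, and $L_n=L_{n-1}$ otherwise. Conversely, let $\eps_0=1/2$. Put $d_n=2^{-n-2}$ if $L_n=n$, and $d_n=0$ otherwise. Then $\lim\eps_n\ge1/4$, and Proposition~\ref{prop:positive} applies with $q=2$.
\end{proof}

\section*{Data Availability Statement}
This work is theoretical and uses no data.

\begin{thebibliography}{99}
\bibitem{abk} R.~Ahlswede, B.~Balkenhol and L.~Khachatrian, Some properties of fix-free codes, \emph{Proc. First INTAS Int. Seminar on Coding Theory and Combinatorics}, 1996.
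\bibitem{blume} F.~Blume, Possible rates of entropy convergence, \emph{Ergodic Theory Dynam. Systems} 17 (1997), 45--70.
\bibitem{cvc} T.~M.~Cover and J.~M.~Van Campenhout, On the possible orderings in the measurement selection problem, \emph{IEEE Trans. Systems Man Cybernet.} 7 (1977), 657--661.
\bibitem{debowski} \L.~D\k{e}bowski, Mixing, ergodic, and nonergodic processes with rapidly growing information between blocks, arXiv:1103.3952.
\bibitem{falniowski} F.~Falniowski, Possible generalized entropy convergence rates, arXiv:1309.6246.
\bibitem{fmg} M.~Feder, N.~Merhav and M.~Gutman, Universal prediction of individual sequences, \emph{IEEE Trans. Inform. Theory} 38 (1992), 1258--1270.
\bibitem{fo} N.~A.~Friedman and D.~S.~Ornstein, On isomorphism of weak Bernoulli transformations, \emph{Adv. Math.} 5 (1970), 365--394.
\bibitem{golomb} S.~W.~Golomb, \emph{Shift Register Sequences}, Holden-Day, 1967.
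\bibitem{hr} M.~E.~Hellman and J.~Raviv, Probability of error, equivocation, and the Chernoff bound, \emph{IEEE Trans. Inform. Theory} 16 (1970), 368--372.
\bibitem{jiang} J.~Jiang, Memory Prediction Excess: a probabilistic quantity for predictive gain and memory length in stochastic processes, arXiv:2610.06894.
\bibitem{mh} M.~Morse and G.~A.~Hedlund, Symbolic dynamics, \emph{Amer. J. Math.} 60 (1938), 815--866.
\bibitem{mw} G.~Morvai and B.~Weiss, On estimating the memory for finitarily Markovian processes, arXiv:0712.0105.
\bibitem{petersen} K.~Petersen, \emph{Ergodic Theory}, Cambridge University Press, 1983.
\bibitem{shannon} C.~E.~Shannon, Prediction and entropy of printed English, \emph{Bell System Tech. J.} 30 (1951), 50--64.
\bibitem{sklv} V.~Sharan, S.~Kakade, P.~Liang and G.~Valiant, Prediction with a short memory, arXiv:1612.02526.
\bibitem{vc} J.~M.~Van Campenhout, The arbitrary relation between probability of error and measurement subset, \emph{J. Amer. Statist. Assoc.} 75 (1980), 104--109.
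\end{thebibliography}

\end{document}
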